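# Robust $k$-means: the Price of Rejecting Outliers Continuously

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust $k$-means gives each observation a penalized error term, and its behavior is determined by the proximal map of the penalty. Global minimization is NP-hard, so one settles for a local optimum. For this purpose, maps that are both continuous and unbiased are usually preferred, such as Tukey's biweight, Hampel's rule, SCAD and MCP. We prove that such maps make even local optimization intractable, already with one center. For every piecewise polynomial redescending map and every $\beta>0$, it is strongly NP-hard to come within distance $n^{-\beta}$ of *any* local minimizer that does not reject all $n$ observations. Solving the estimating equation is CLS-hard. For hard thresholding, in contrast, we find an exact one-center local minimizer in polynomial time. Finally, we construct a $C^\infty$ proximal map for which coordinate descent does not converge. The same construction disproves the convergence theorem for mean shift stated by Comaniciu and Meer.

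## 1 Introduction

Let $f:\mathbb R\to\mathbb R_+$ be a symmetric penalty, and let $\mathcal X^n=\{x_1,\dots,x_n\}\subset\mathbb R^p$ be a dataset, with repetitions allowed. Robust $k$-means [11, 12] is the problem

$$\min_{c_1,\dots,c_k}\ \sum_{i=1}^n\min_{1\le l\le k}\phi(\|x_i-c_l\|),\qquad \phi(t)=\min_{o\in\mathbb R}\ \tfrac12(t-o)^2+f(o).\tag{RKM}$$

The minimizing $o$ defines the proximal map $P(t)$. Georgogiannis [12] analyzed the robustness of (RKM) through this map. A distant observation loses its influence when $P$ is *unbiased*, that is, when $P(t)=t$ beyond some threshold.

The guarantees of [12] concern global minimizers, which are NP-hard to compute even for $k=1$ [16]. In practice one runs coordinate descent. Appendix A.9 of [12] asks whether every proximal map leads this algorithm to a local minimum, or at least to a stationary point. It shows that hard thresholding can stall, and it presents continuous maps, such as Tukey's, as the remedy. Unbiasedness and continuity are also two of the three requirements that Fan and Li [8] place on a penalty. Our aim is to determine what *any* algorithm can achieve with such maps.

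**Local minima:** Testing local optimality is hard for general quadratic programs [20]. Ahmadi and Zhang [2] proved that finding a local minimizer over a polytope is hard as well. In clustering, local optimality under single-point reassignments is PLS-complete [18]. With one center, however, (RKM) has no constraints and no assignments. It is a sum of translates of one fixed radial function, the classical redescending M-estimator of location. In Section 3 we show that approaching any of its nontrivial local minimizers is NP-hard, whereas hard thresholding admits a polynomial algorithm.

**Stationary points:** Computing KKT points of box-constrained quadratic programs is complete for the class CLS [10]. In Section 3.3 we show that the estimating equation of a redescending M-estimator is as hard. We know of no earlier hardness result for local minimizers or stationary points of these estimators.

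**Convergence:** Coordinate descent for (RKM) is a close relative of mean shift. Comaniciu and Meer [6, Theorem 1] stated that mean shift converges for every convex decreasing profile. Their proof has a gap [17]. The statement has since been proved in dimension one [3], for the Epanechnikov kernel [15], and under a Łojasiewicz condition [21]. In Sections 4 and 5 we show that the general statement is false.

## 2 Preliminaries and some definitions

As in [12], $P$ is odd and non-decreasing, with $P(t)\le t$ for $t\ge0$. Put $\psi(t)=t-P(t)$ and normalize $\phi(t)=\int_0^t\psi$. The *weight function* is $w(s)=\psi(\sqrt s)/\sqrt s\in[0,1]$. Unless stated otherwise, $k=1$. All proofs are in the appendix.

Write $w_i=w(\|x_i-c\|^2)$. The risk, its gradient (where it exists) and the total weight are

$$R(c)=\sum_i\phi(\|x_i-c\|),\qquad \nabla R(c)=\sum_i w_i\,(c-x_i),\qquad W(c)=\sum_i w_i .$$

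One round of coordinate descent updates the error terms and then the center. It amounts to

$$c^+=c-\tfrac1n\nabla R(c).\tag{1}$$

If $P$ is unbiased, a center far from the data rejects every observation and is a useless local minimizer. We exclude only the centers that reject everything.

**Definition 1.** *A center $c$ is* nontrivial *if $W(c)>0$. It is an* $\varepsilon$-solution *if it is nontrivial and $\|c-\sum_iw_ix_i/W(c)\|\le\varepsilon$.*

An $\varepsilon$-solution lies within $\varepsilon$ of the convex hull of the data and satisfies $\|\nabla R(c)\|\le n\varepsilon$. Global minimizers exist and are nontrivial.

Below, "piecewise polynomial" means that there are finitely many pieces, the knots and coefficients are rational, and $0$ is not a knot.

**Definition 2** (redescending map). *A proximal map is* redescending *if it is continuous and piecewise polynomial, $\psi'(0)>0$, and for some $\tau$ we have $\psi>0$ on $(0,\tau)$ and $\psi=0$ on $[\tau,\infty)$.*

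We rescale so that $\tau=1$. Then $w$ is Lipschitz, and there are an integer $r\ge1$, a rational $a>0$ and a constant $C$ such that

$$w(1-y)=ay^r+O(y^{r+1}),\qquad C^{-1}y^r\le w(1-y)\le Cy^r\qquad(0\le y\le1).\tag{2}$$

Hampel's rule, SCAD and MCP have $r=1$. Tukey's biweight has $w(s)=(1-s)_+^2$ and $r=2$.

## 3 On the complexity of robust $k$-means

If the penalty is convex, so is $R$, and there is no difficulty. We turn to the two kinds of unbiased maps considered in [12].

### 3.1 Proximal maps with a jump: the tractable case

Let $\psi_0$ be odd, non-decreasing, $1$-Lipschitz and piecewise polynomial, with $\psi_0'(0)>0$. For a rational $\lambda>0$, let

$$\psi=\psi_0\ \text{ on }[0,\lambda),\qquad \psi=0\ \text{ on }(\lambda,\infty).\tag{3}$$

These maps belong to the class for which [12] proves restricted robustness. Hard thresholding is the case $\psi_0(t)=t$.

**Proposition 1.** *Fix a map of the form (3). Given a rational dataset, an initial center $c^0$ and $\varepsilon>0$, one can find an $\varepsilon$-solution $c$ with $R(c)\le R(c^0)+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. If $\psi_0'$ is bounded below by a positive constant, $c$ can be taken within $\varepsilon$ of a strict local minimizer. If $\psi_0$ is linear, that minimizer is found exactly.*

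The algorithm reconsiders observations close to the threshold, and the jump ensures that each such step gains $\Omega(1/n)$. Related steps are used in [14] for $k$-means, and in [15] to obtain finite termination of Epanechnikov mean shift.

### 3.2 Continuous proximal maps: local minimizers

Without a jump, the picture is very different.

**Theorem 1** (Hardness of local minimization). *Fix a redescending map and $\beta>0$. For datasets whose coordinates are rationals of $O(\log n)$ bits, it is NP-hard to distinguish between the following cases:*

1. *the origin is the only nontrivial local minimizer of $R$;*
2. *$R$ has no local minimizer within distance $3n^{-\beta}$ of the origin.*

*Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a point within $n^{-\beta}$ of a nontrivial local minimizer.*

The theorem asks nothing about the risk of the minimizer. It also does not rely on high precision: for small $\beta$, the tolerance is much larger than $n^{-1/2}$.

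As in [2], the proof makes the origin a local minimizer exactly when a graph has no large clique. The main difficulty is to do this with translates of one fixed function while creating no other local minimizer in the whole space. We place many observations at or just inside the rejection radius, where they bend the risk but carry almost no weight, and balance them with repeated observations at the origin. For $r\ge2$, they sit where the Laplacian of $-\phi(\|\cdot\|)$ is asymptotically largest. This lets us exclude all distant stationary points.

**Corollary 1.** *Fix a redescending map, $\beta>0$ and $k\ge1$. Given a dataset and $k$ initial centers, it is NP-hard to come within $n^{-\beta}$ of a local minimizer of (RKM) whose risk is at most that of the initial centers.*

### 3.3 Continuous proximal maps: stationary points

One may ask only for a solution of the estimating equation. The class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures the search problems solvable by gradient descent on a bounded polytope [9].

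**Theorem 2** (Hardness of the estimating equation). *Fix a redescending map. Finding an $\varepsilon$-solution, given a rational dataset and $\varepsilon$ in binary, is CLS-hard. It is CLS-complete for datasets in the open ball of radius $\tau$ about the origin.*

Here high precision is essential, because (1), started at an observation, finds an $\varepsilon$-solution in $\mathrm{poly}(n,1/\varepsilon)$ steps. Theorem 2 rules out the dependence on $\log(1/\varepsilon)$ of Proposition 1, unless all of CLS is solvable in polynomial time.

## 4 On the convergence of coordinate descent

For a continuous map, every accumulation point of (1) is stationary. The sequence itself need not converge.

**Theorem 3.** *There are a non-increasing, compactly supported $C^\infty$ weight function $w$ and a finite dataset in $\mathbb R^3$ with the following property: the iteration (1), started at one of the observations, has a whole circular arc as its set of accumulation points. The same holds, for another such weight function and dataset, for the iteration*

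$$c^+=\sum_iw_ix_i\big/W(c).\tag{4}$$

The map $P(t)=t(1-w(t^2))$ is then a $C^\infty$ unbiased proximal map. Non-convergent descent trajectories of general smooth functions are well known [1, 5]. In Theorem 3 the function must be a finite sum of translates of a single radial function with a monotone weight.

## 5 Relating (RKM) to mean shift

Up to normalization, $n\phi(\infty)-R(c)$ is the kernel density estimate with profile $\chi(s)=\int_s^\infty w$. Its modes of positive density are the nontrivial local minimizers of $R$, and (4) is the mean shift iteration. The profile is convex exactly when $w$ is non-increasing. The Epanechnikov, biweight and triweight kernels correspond to $w=\mathbb 1_{[0,1)}$, $(1-s)_+$ and $(1-s)_+^2$.

**Corollary 2.** *A mode of an Epanechnikov density estimate can be computed exactly in polynomial time. For the biweight and triweight kernels, coming within $n^{-\beta}$ of any mode is NP-hard. Mean shift can fail to converge for a convex, non-increasing $C^\infty$ profile.*

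## 6 Conclusions

Continuity of the proximal map was meant to make robust $k$-means easier to optimize locally. In the worst case it has the opposite effect. Abrupt rejection allows a polynomial algorithm for one center, while every redescending map makes local minimization NP-hard and the estimating equation CLS-hard.

The hard datasets are high-dimensional and carefully tuned, and Theorem 3 concerns one orbit of a specially built map. The complexity on randomly perturbed data, and the convergence of mean shift in the plane, are not settled here.

# A Appendix

Constants $C$ depend only on the proximal map. In A.2–A.4, $u=\|c\|^2$, and "poly" denotes a quantity polynomially bounded in the dimension parameter $d$ or $m$. It never depends on parameters that are still to be chosen.

## A.1 Proof of Proposition 1

Let $g(t)=\int_0^t\psi_0$, $J=\psi_0(\lambda)$ and $\rho=J/(128n)$. For $S\subseteq\{1,\dots,n\}$, put

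$$R_S(c)=\sum_{i\in S}g(\|x_i-c\|)+(n-|S|)g(\lambda).$$

Then $R=\min_SR_S$, and each $R_S$ is convex with an $n$-Lipschitz gradient. Fix $\eta$ equal to a small constant times $\min\{\varepsilon,1/n\}$. All computations are made with errors negligible relative to $\eta$.

Start at the better of $c^0$ and $x_1$. Given $c$, let $S=\{i:\|x_i-c\|<\lambda\}$. This set is nonempty, because the risk stays below $ng(\lambda)$. By the ellipsoid method, find $c'$ with $R_S(c')\le\min R_S+\eta$ and $\|\nabla R_S(c')\|\le\eta$. Write $t_i=\|x_i-c'\|$. Call $i$ *unsettled* if $i\in S$ and $t_i>\lambda-\rho$, or if $i\notin S$ and $t_i<\lambda+\rho$.

If some $i$ is unsettled, let $S'=S\triangle\{i\}$ and continue from $c''=c'-\nabla R_{S'}(c')/n$. We have

$$R(c'')\le R_{S'}(c')-\|\nabla R_{S'}(c')\|^2/(2n).$$

Note that $\psi_0\ge J/2$ on $[\lambda-J/2,\infty)$. There are two cases.

- If $|t_i-\lambda|>J/2$, then $i$ is on the wrong side of the threshold, and $R_{S'}(c')\le R_S(c')-J^2/4$.
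- Otherwise, $R_{S'}(c')\le R_S(c')+2J\rho$ and $\|\nabla R_{S'}(c')\|\ge J/4$.

In both cases $R(c'')\le R(c)+\eta-J^2/(64n)$. Since $0\le R\le ng(\lambda)$, there are $O(n^2)$ rounds.

When no index is unsettled, $R=R_S$ on the ball of radius $\rho$ about $c'$. The weight function is bounded below on $[0,\lambda^2)$, so $c'$ is an $\varepsilon$-solution. If $\psi_0'\ge\mu>0$, then $R_S$ is $\mu$-strongly convex. Its minimizer lies within $\eta/\mu<\min\{\rho,\varepsilon\}$ of $c'$ and is a strict local minimizer of $R$. For linear $\psi_0$, it is the mean of the observations in $S$. $\square$

## A.2 Two families of datasets

**Stars ($r=1$).** Let $v_1,\dots,v_J\in\mathbb R^d$ have norm at most $2$. A *star* in $\mathbb R^d\times\mathbb R^{JL}$ consists of $N_0$ copies of the origin and the points

$$x_i=(\rho v_j,\ \beta_je_i),\qquad i=(j,l),\quad j\le J,\ l\le L,$$

where $1-\gamma\le\|x_i\|^2\le1$. Put $W_0=N_0w(0)$ and $g_i=\langle x_i,c\rangle_+$.

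**Lemma 1.** *Let $r=1$ and $0<u_0<1$. Assume $N_0\ge C/u_0^3$, $\rho\le u_0/4$ and $J\rho^3L\le1$. Then*

$$\langle c,\nabla R(c)\rangle\ge W_0(1-Cu)u-2a\sum_ig_i^2-Cu^{3/2}-Cn\gamma\|c\|\qquad(u\le1),\tag{5}$$

$$\langle c,\nabla R(c)\rangle\ge1-u\qquad(u_0\le u\le1).\tag{6}$$

*Proof.* We have $\langle c,\nabla R\rangle=N_0w(u)u-\sum_iw_i(\langle x_i,c\rangle-u)$. Since $1-\|x_i-c\|^2\le\gamma+2g_i$, (2) bounds the $i$th summand by $2ag_i^2+Cg_i^3+C\gamma g_i$. Writing $c=(y,z)$, we get

$$\sum g_i^3\le4\sum_i(8\rho^3\|y\|^3+|z_i|^3)\le36u^{3/2}.$$

This proves (5).

For $u\ge u_0$, a summand is positive only if $|z_i|\ge u_0/2$. There are at most $4/u_0^2$ such summands, and each is at most $\|c\|-u\le1-u$. The origin contributes at least $N_0C^{-1}(1-u)u_0$. This proves (6). $\square$

**Flat datasets ($r\ge2$).** Let $\psi$ be a polynomial of degree $D$ on $(t_*,1)$. Fix a set $T$ of $D+5$ rationals $t\in(t_*,1)$ with $w'(t^2)\ne0$ and $w''(t^2)\ne0$. Let $\mathcal N\subset\mathbb R^m$ consist of all signed coordinate permutations of the unit vectors

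$$\frac{(2\nu,\ \|\nu\|^2-1)}{\|\nu\|^2+1},\qquad \nu\in\mathbb Z_{\ge0}^{m-1},\quad\sum_j\nu_j\le8.$$

The *control set* $\mathcal C=\{te:t\in T,\ e\in\mathcal N\}$ has polynomially many points. Their coordinates lie in a fixed finite set of rationals.

**Lemma 2.** *Let $r\ge2$, and let $m$ be a sufficiently large perfect square. In polynomial time one can construct a dataset $\mathcal X_0\supset\mathcal C\cup\{0\}$ in the ball of radius $1-1/m$ of $\mathbb R^m$ whose risk $R_0$ satisfies*

$$\langle c,\nabla R_0(c)\rangle\ge\|c\|^4\qquad(\|c\|\le1-\tfrac1{2m}),\tag{7}$$

$$\nabla R_0(c)=\nabla Q(c)+O(\mathrm{poly}\cdot\|c\|^4)\qquad(\|c\|\le\tfrac1{2m}).\tag{8}$$

*Here $Q(c)=A\sum_jc_j^4+B\sum_{i<j}c_i^2c_j^2$ with $A,B>0$. The coordinates, $A$ and $B$ are ratios of polynomially bounded integers.*

*Proof.* We proceed in four steps.

*1. The shell.* Let $\varsigma$ be uniform on an $L$-wise independent family in $\{\pm1\}^m$. For constant $L$, such a family can be constructed in polynomial time [4]. The constant $L\ge4r+2$ is fixed in Step 2. Put

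$$t=1-\frac{r-1}m,\qquad x=\frac{t\varsigma}{\sqrt m},\qquad \kappa=\frac{2t^2}m,\qquad b=\frac{1-t^2}\kappa,\qquad g_m(y)=\frac{w(1-\kappa y)}{a\kappa^r}.$$

As $m\to\infty$, we have $b\to r-1$ and $g_m\to g$ locally uniformly, where $g(y)=y_+^r$. All derivatives converge near $r-1$, and $0\le g_m\le Cg$.

For $c\ne0$, let $v=u/\kappa$, $Z=\langle\varsigma,c\rangle/\|c\|$ and $\zeta=\sqrt{2v}\,Z$. Then $1-\|x-c\|^2=\kappa(b+\zeta-v)$. Define

$$\Theta(c)=\frac1v\,\mathbb E\big[g_m(b+\zeta-v)(\zeta/2-v)\big],\qquad \Lambda_m=g_m'(b)-g_m(b).$$

The function $\Lambda=g'-g$ has its unique maximum at $r-1$, and $\Lambda_m\to\Lambda(r-1)>0$. Let

$$F(c)=\mathbb E\,\phi(\|x-c\|)+\frac{a\kappa^r\Lambda_m}{w(0)}\phi(\|c\|).$$

Differentiation gives

$$\langle c,\nabla F(c)\rangle=a\kappa^ru\Big(\Lambda_m\frac{w(u)}{w(0)}-\Theta(c)\Big).\tag{9}$$

*2. The key inequality.* We claim that, for suitable constants $L$ and $c_0>0$ and all large $m$,

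$$\Theta(c)\le\Lambda_m-c_0\min\{v,1\}.\tag{10}$$

For small $v$, expand $g_m$ to third order at $b$, and write $G_j=g_m^{(j)}(b)$. The remainder at $b+h$ is $O(h^4+|h|^{r+4})$, uniformly in $m$. With $\mathbb EZ^4=3-2\sum c_j^4/u^2$, we obtain

$$\Theta=\Lambda_m-v\Big(2G_2-G_1-G_3+\tfrac23G_3\frac{\sum c_j^4}{u^2}\Big)+O(v^{3/2}).\tag{11}$$

In the limit $m\to\infty$, $G_1=G_2>0$ and $G_3=G_2(r-2)/(r-1)$. So (10) holds for $v\le v_0$, with a constant $v_0>0$.

For $v\ge\max\{1,b\}$, the integrand in $\Theta$ is positive only when $\zeta>2v$, and there it is at most $C\zeta^{r+1}$. The moment of order $4r+2$ gives

$$\Theta\le Cv^{-r-1}.\tag{12}$$

So (10) holds for $v\ge v_1$. Neither $v_0$ nor $v_1$ depends on $L$.

For $v\in[v_0,v_1]$, consider first the quantity $\Theta'$ defined like $\Theta$, but with $g$, with $b=r-1$, and with fully independent signs. Write $Z=\sum\alpha_j\varsigma_j$. Form $Z^*$ by choosing $j$ with probability $\alpha_j^2$ and replacing $\varsigma_j$ by a uniform variable on $[-1,1]$. This is the zero-bias transform [13]. It has three properties:

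- $\mathbb E[Zh(Z)]=\mathbb Eh'(Z^*)$ for every $C^1$ function $h$;
- its density, which equals $\mathbb E[Z\mathbb 1_{Z>s}]$ at $s$, is at most $1/2$;
- $\mathbb Eh(Z^*)\le\mathbb Eh(Z)$ for convex $h$.

Since $g$ is convex, the first and third properties give

$$\Theta'\le\mathbb E\,\Lambda(r-1-v+\sqrt{2v}\,Z^*).$$

By the density bound, this is at most $\Lambda(r-1)-2c_1$ for a constant $c_1>0$.

Now suppose that $\Theta>\Lambda_m-c_1$ along a sequence with $L,m\to\infty$ and $v\in[v_0,v_1]$. The variables $Z$ and their fully independent versions share their first $L$ moments, which are bounded by the Gaussian ones. Along a subsequence, $v$ converges and, by Carleman's criterion, both sequences converge to the same law, together with all moments. Hence $\Theta-\Theta'\to0$, a contradiction. This proves (10).

*3. Radial growth.* We have $\Lambda_m(1-w(u)/w(0))\le Cu$. For a small constant $u_0$ and large $m$, this is at most $\frac{c_0}2\min\{v,1\}$ whenever $u\le u_0$. If instead $u\ge u_0$ and $\|c\|\le1-1/(2m)$, then $w(u)\ge m^{-r}/C$, while $\Theta\le Cm^{-r-1}$ by (12). Thus (9) and (10) give

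$$\langle c,\nabla F(c)\rangle\ge\|c\|^4/\mathrm{poly}\qquad(\|c\|\le1-\tfrac1{2m}).$$

On $\|c\|\le1/(2m)$, the function $F$ is smooth with bounded fifth derivatives. By (9) and (11), its first nonconstant Taylor term has the form of $Q$. Both coefficients are at least $1/\mathrm{poly}$, since $w(u)/w(0)=1+O(\kappa v)$.

*4. Adding the control set.* By symmetry, for a suitable rational $\nu$, the function

$$U(c)=\sum_{x\in\mathcal C}\phi(\|x-c\|)+\nu\phi(\|c\|)$$

has no Taylor terms of degree one, two or three. Its quartic term has the form of $Q$, with coefficients of either sign, and $|\langle c,\nabla U\rangle|\le\mathrm{poly}\cdot\|c\|^4$ on the unit ball. Add a polynomially large multiple of $F$. The weight of the origin and both quartic coefficients become positive, and (7) holds.

All weights and quartic coefficients are rationals with a polynomially bounded common denominator, because $\psi$ is fixed and $t=1-(r-1)/m$. Clearing this denominator turns the weights into multiplicities. $\square$

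## A.3 Proofs of Theorem 1 and Corollary 1

Take a graph on $d$ vertices and an integer $K$ with $2\le K\le d$. Define $M_{jj}=K-\frac32$, $M_{ij}=-1$ on edges, and $M_{ij}=20d^2$ on non-edges. The next lemma is a variant of the Motzkin–Straus theorem [19].

**Lemma 3.** *Let $\xi\in\mathbb R^d_{\ge0}$.*

*(a) If $\xi$ is the indicator of a $K$-clique, then $\xi^\top M\xi=-\|\xi\|^2/2$.*

*(b) If there is no $K$-clique, then $\xi^\top M\xi\ge(\sum\xi_j)^2/(2K)$.*

*(c) If $\max\xi_j=1$, then $|\xi_j(M\xi)_j|>\eta:=1/(300d^3)$ for some $j$.*

*Proof.* Part (a) is a direct computation. For (b), minimize the form on the simplex. It is strictly concave along $e_i-e_j$ for a non-edge $ij$, so a minimizer is supported on a clique. Its value is therefore at least $(K-\frac12)/(K-1)-1\ge1/(2K)$.

Suppose that (c) fails. Let $S=\sum\xi_j$, and call $j$ *large* if $\xi_j\ge1/(10d)$. A non-neighbor $i$ of a large index has $(M\xi)_i\ge d$, hence $\xi_i\le\eta/d$. So every large $j$ satisfies

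$$|(K-\tfrac12)\xi_j-S|\le e:=31d^2\eta.$$

Taking $\xi_j=1$ shows that $S$ is within $e$ of $K-\frac12$. Each large coordinate is then within $2e$ of $1$, so $S$ is within $2de+\frac1{10}$ of an integer. This contradicts $(2d+1)e+\frac1{10}<\frac12$. $\square$

We construct a dataset for which the origin is the only nontrivial local minimizer when there is no $K$-clique. When there is one, no local minimizer will have norm below $1/\mathrm{poly}$. Repeating all observations polynomially many times then gives Theorem 1.

**The case $r=1$.** Let $\sigma=1/(40d^3)$, $\theta=1+\sigma(K-\frac32)$ and $G=\theta I-\sigma M$. The matrix $G$ has unit diagonal and $\|G-I\|\le\frac12$. It is therefore the Gram matrix of unit vectors $v_1,\dots,v_d$. Form the star with $\beta_j^2=1-\rho^2$, so that $\gamma=0$, and define $\rho$ by

$$W_0=2a(1-\rho^2+\theta\rho^2L).$$

Choose $1/u_0$, then $N_0$, then $L$, each polynomially large. Then $W_0/(8a)\le\rho^2L\le W_0/(2a)$, and Lemma 1 applies. Put

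$$F(c)=\tfrac12W_0u-a\sum_ig_i^2 .$$

By (2), $\nabla R=\nabla F+O(nu)$ on the unit ball.

The maximum of $\sum g_i^2$ over unit vectors $c$ equals the maximum of $\|\sum\lambda_ix_i\|^2$ over unit vectors $\lambda\ge0$. With $\xi_j=\sum_l\lambda_{jl}$, we have $\|\xi\|^2\le L$, with equality when $\lambda_{jl}$ does not depend on $l$. Moreover,

$$\Big\|\sum\lambda_ix_i\Big\|^2=1-\rho^2+\rho^2(\theta\|\xi\|^2-\sigma\xi^\top M\xi).\tag{13}$$

If there is no $K$-clique, (13) and Lemma 3(b) give $2a\sum g_i^2\le(1-\frac\sigma{8K})W_0u$. By (5) and (6), $R$ increases strictly along every ray from the origin in the unit ball. Nontrivial local minimizers lie in the convex hull of the data, so the origin is the only one.

If there is a $K$-clique, (13) and Lemma 3(a) give a ray on which $F\le-\sigma W_0u/16$. So the origin is not a local minimizer.

It remains to exclude nearby stationary points. Let $\|c\|=1$ and $e=\|\nabla F(c)\|$, and now put $\xi_j=\sum_lg_{jl}$. For $i=(j,l)$,

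$$\langle x_i,\nabla F(c)\rangle=W_0\langle x_i,c\rangle-2a(1-\rho^2)g_i-2a\rho^2(G\xi)_j=O(e).$$

As a function of $\langle x_i,c\rangle$, the first two terms have slope at least $W_0/2$. Hence $g_{jl}=\xi_j/L+O(e)$. Multiplying the display by $g_i$ and using the definition of $\rho$ yields

$$\xi_j(M\xi)_j=O(\mathrm{poly}\cdot e).$$

Also $W_0-e\le2a\sum_j\xi_j$. Lemma 3(c) now forces $e\ge1/\mathrm{poly}$. By homogeneity of $F$, the risk has no stationary point with $0<\|c\|\le1/\mathrm{poly}$.

Finally, replace each $(\rho v_j,\beta_j)$ by a rational unit vector at inverse polynomial distance. Stereographic projection provides one with polynomially bounded denominators. The result is again a star with $\gamma=0$. The estimates on $F$ and $\nabla F$ persist, since they are homogeneous and have inverse polynomial slack.

**The case $r\ge2$.** For $\|x\|=t\in T$, the Taylor terms of degrees one to three of $\phi(\|x-c\|)$ are

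$$\tfrac12wu-(w+w'u)\langle x,c\rangle+w'\langle x,c\rangle^2-\tfrac23w''\langle x,c\rangle^3,$$

with $w,w',w''$ evaluated at $t^2$. For distinct $i,j,l$, consider the following signed combinations of points of $\mathcal C\cup\{0\}$, where all the signs $\varsigma$ range over $\pm1$. In each case, the Taylor terms of degrees one to three sum to a fixed nonzero rational multiple of the polynomial shown.

| Points and weights | Polynomial |
|---|---|
| $\pm te_i$ with weight $1$, and $0$ with weight $-2w(t^2)/w(0)$ | $c_i^2$ |
| $t(2\varsigma_1e_i+2\varsigma_2e_j+\varsigma_3e_l)/3$ with weight $\varsigma_1\varsigma_2\varsigma_3$ | $c_ic_jc_l$ |
| $t(\pm4e_i+3\varsigma e_l)/5$ with weight $\varsigma$, and $\varsigma te_l$ with weight $-6\varsigma/5$ | $3c_i^2c_l-c_l^3$ |

Take $\mathcal X_0$ from Lemma 2, with $m\ge d+d(d+1)/2$. Write $c=(y,z)$, where $y\in\mathbb R^d$ and $z$ has entries $z_{ij}$ for $i\le j\le d$, together with spare entries $z_l$. Let

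$$f(y)=\sum_{i,j}M_{ij}y_i^2y_j^2.$$

After repeating $\mathcal X_0$ polynomially many times, we have $Q(y,0)-f(y)=\sum_{i\le j}b_{ij}y_i^2y_j^2$ with $b_{ij}\ge1$ and $b_{ii}\le A$. Let $1/\rho$ be a polynomially large integer, and set

$$\pi(c)=\sum_{i\le j}b_{ij}(\rho^2z_{ij}^2-2\rho z_{ij}y_iy_j)+\tfrac23\rho\sum_ib_{ii}z_{ii}^3+\rho^2\sum_lz_l^2 .$$

Add to $\mathcal X_0$ the signed combinations that produce $\pi$. Their weights are $O(\mathrm{poly}\cdot\rho)$, so all total weights stay positive. Clearing a polynomially bounded denominator gives a dataset. We denote by $R$ its risk divided by that denominator. On the unit ball,

$$\nabla R=\nabla R_0+\nabla\pi+O(\mathrm{poly}\cdot\rho\|c\|^3).$$

By (7), every nontrivial stationary point has $\|c\|\le\mathrm{poly}\cdot\rho$. In this region, (8) gives

$$\nabla R=\nabla H+O(\mathrm{poly}\cdot\rho\|c\|^3),\tag{14}$$

where

$$H=Q+\pi=f(y)+\sum_{i\le j}b_{ij}(\rho z_{ij}-y_iy_j)^2+\tfrac23\rho\sum_ib_{ii}z_{ii}^3+\rho^2\sum_lz_l^2+S(y,z).$$

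Here $S$ collects the monomials of $Q$ that involve $z$, all of which are non-negative.

Suppose that there is no $K$-clique. Apply the operator $E=y\cdot\nabla_y+2z\cdot\nabla_z$ to $H$. The only negative terms are $4\rho b_{ii}z_{ii}^3$ with $z_{ii}<0$, and for these

$$4\rho b_{ii}|z_{ii}|^3\le2b_{ii}(\rho z_{ii}-y_i^2)^2+2Az_{ii}^4.$$

Hence $EH\ge4f(y)+6A\|z\|_4^4\ge\|c\|^4/\mathrm{poly}$, by Lemma 3(b). For small $\rho$, (14) shows that the origin is the only nontrivial stationary point. It is therefore the global minimizer.

Suppose that there is a $K$-clique, with indicator $y^*$. Along the curve $y=sy^*$, $z_{ij}=y_iy_j/\rho$, $z_l=0$, we have

$$R(c)-R(0)=s^4\big(-K/2+O(\mathrm{poly}\cdot\rho)\big)+o(s^4).$$

So the origin is not a local minimizer. Now let $c$ be stationary with $0<\|c\|\le\rho^2$. The $z$-components of (14) give first $\|z\|\le\mathrm{poly}\cdot\|c\|^2/\rho$, whence $\|c\|\le2\|y\|$. They then give

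$$\rho z_{ij}-y_iy_j=O(\mathrm{poly}\cdot\|c\|^3/\rho).$$

Substituting into the $y$-components yields $\|\nabla f(y)\|\le\mathrm{poly}\cdot\rho\|y\|^3$. For small $\rho$, this contradicts Lemma 3(c) applied to $\xi_j=y_j^2/\|y\|_\infty^2$. Theorem 1 follows. $\square$

**Proof of Corollary 1.** Take a hard dataset with $n_0$ observations. Add $n_0$ copies of each of the points $10l\,e_1$, for $1\le l<k$. Put the initial centers at these points and at the origin. Their risk is below $n_0\phi(\infty)$. So in any solution that is no worse, each of the $k$ groups has its own center. At a local minimizer, the center of the original group is a nontrivial local minimizer of $R$. Theorem 1 applies, since $(kn_0)^{-\beta}\le n_0^{-\beta}$. $\square$

## A.4 Proof of Theorem 2

**Membership.** On the convex hull of the data, $\min_i\|x_i-c\|^2\le\max_i\|x_i\|^2$. By (2), it follows that

$$W(c)\ge C^{-1}(1-\max_i\|x_i\|^2)^r$$

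there. It thus suffices to find a point of the hull with exponentially small gradient.

The map (1) is induced by the Lipschitz self-map $\theta_i\mapsto(1-W/n)\theta_i+w_i/n$ of the simplex, where $c=\sum\theta_ix_i$. This self-map is computable to any precision in polynomial time, so finding an approximate fixed point is in PPAD [7]. Since $\psi'\le1$ and $w\le1$, we also have $R(c^+)\le R(c)-\|\nabla R(c)\|^2/(2n)$. Rounding to a fine grid in the simplex therefore puts the problem in PLS. By [9], it is in CLS.

**The source problem.** By [10], computing a KKT point of a rational quadratic $q$ on $[-1,1]^d$ is CLS-complete. We may assume $q(0)=0$. Call $\xi$ an *$\alpha$-KKT point* if $\|\xi\|_\infty\le1+\alpha$ and

$$\xi_j>-1+\alpha\ \Rightarrow\ \partial_jq(\xi)\le\alpha,\qquad \xi_j<1-\alpha\ \Rightarrow\ \partial_jq(\xi)\ge-\alpha.$$

For a suitable exponentially small $\alpha$, such a point yields an exact KKT point. Indeed, fix the coordinates near $\pm1$ at $\pm1$, and minimize the largest violation by linear programming. The optimum has polynomial bit length and is too small to be nonzero.

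Below, parameters are chosen successively and have polynomial bit length. The symbol $O^*$ hides factors at most exponential in a polynomial of the length of the input and of the parameters already chosen.

**Hardness for $r=1$.** Form a star on the $2d$ vectors $\pm v_j$, where $v_j$ is the $j$th row of $V=I-\eta N$. Define $\rho$ by

$$W_0=2a(1-\rho^2)+4a\rho^2L.$$

As before, $1/u_0$, $N_0$ and $L$ are successively large. Next choose the symmetric matrix $N$ and the vector $b$ so that

$$q(\xi)=2\xi^\top N\xi-\frac1L\sum_jN_{jj}\xi_j^2-2\langle b,\xi\rangle.$$

Finally take $\eta$, and then $\delta$, sufficiently small. Give the points belonging to $\pm v_j$ squared norm $1-\delta(1\pm\eta b_j)$, and round their coordinates with error $O(\delta^3)$. Let $\varepsilon=\delta^3$.

At most one of $\pm\langle v_j,y\rangle$ is positive, so

$$2a\sum g_i^2\le2a(1.01\rho\sqrt L+1)^2u\le0.6\,W_0u.$$

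An $\varepsilon$-solution has $u\le1-\delta/4$. By (5) and (6), it then has $\|c\|=O(n\delta)$.

Write $c=\delta(y,z)$, $\xi=2\rho Vy+\eta b$ and $\beta_j^2=1-\rho^2\|v_j\|^2$. By (2), $\nabla R(c)/\delta$ differs by $O^*(\delta)$ from the gradient of

$$\tfrac12W_0(\|y\|^2+\|z\|^2)-\frac a4\sum_{j,\pm,l}(1\pm\xi_j+2\beta_jz_{j,\pm,l})_+^2 .$$

This function is strongly convex in $z$ and has a Lipschitz gradient. So, after minimizing over $z$, the resulting function of $\xi$ also has gradient $O^*(\delta)$. To compute it, use

$$\min_z\Big[\tfrac12W_0z^2-\tfrac a4(s+2\beta_jz)_+^2\Big]=-\frac{aW_0\,s_+^2}{4(W_0-2a\beta_j^2)}$$

and

$$(1+s)_+^2+(1-s)_+^2=2+2s^2-(|s|-1)_+^2.$$

Put $\theta_j=4a\rho^2L/(W_0-2a\beta_j^2)=1+\eta N_{jj}/L+O^*(\eta^2)$. Up to an additive constant and the factor $W_0/(8\rho^2)$, the resulting function is

$$\|V^{-1}(\xi-\eta b)\|^2-\sum_j\theta_j\xi_j^2+\tfrac12\sum_j\theta_j(|\xi_j|-1)_+^2 .$$

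The first two terms equal $\eta q(\xi)$ plus a quadratic with coefficients $O^*(\eta^2)$. Since $\|\xi\|\le\mathrm{poly}$, we conclude that

$$\eta\,\partial_jq(\xi)+\theta_j\,\mathrm{sign}(\xi_j)(|\xi_j|-1)_+=O^*(\eta^2)+O^*(\delta).$$

Thus $\xi$ is an $\alpha$-KKT point.

**Hardness for $r\ge2$.** We proceed in three steps.

*1. Removing the constraints.* Let $\Gamma\ge1$ satisfy $|\partial_jq(\xi)|\le\Gamma\max\{1,\|\xi\|_\infty\}$. Choose $L=O(\log(\Gamma/\alpha))$ so that

$$(3/2)^L\alpha\ge\Gamma,\qquad (1-\alpha)^{2^L}\le\alpha8^{-L}/2.$$

Let $\mu\ge\Gamma/\alpha$ be a power of $16$. With variables $s_{j,0}=\xi_j,s_{j,1},\dots,s_{j,L}$, put

$$G=q(\xi)+\sum_j\Big[\mu\sum_{l<L}(s_{j,l}^2-s_{j,l+1})^2+s_{j,L}^4\Big].$$

We claim that $\|\nabla G\|\le\eta$, for sufficiently small $\eta$, makes $\xi$ an $\alpha$-KKT point. The quartic part of $G$ is positive definite, so all variables are $O^*(1)$. Fix $j$ and drop it from the notation. Set $\lambda_l=2\mu(s_l^2-s_{l+1})$ for $l<L$, and $\lambda_L=2s_L^2$. Then

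$$|\partial_jq+2s_0\lambda_0|\le\eta,\qquad|\lambda_{l-1}-2s_l\lambda_l|\le\eta\quad(1\le l\le L).\tag{15}$$

Suppose that $|s_0|=\|\xi\|_\infty>1+\alpha$. Then $|\lambda_0|\le\Gamma$. Induction, using $s_{l+1}=s_l^2-\lambda_l/(2\mu)$ and (15), gives $|s_l|-1\ge(3/2)^l\alpha$ and $|\lambda_l|\le\Gamma$ for all $l$. This contradicts $\lambda_L=2s_L^2$. So $\|\xi\|_\infty\le1+\alpha$.

Next, $\lambda_l\ge-O^*(\eta)$ for all $l$, by downward induction. Indeed, if $s_l<0$, then $\lambda_{l-1}>0$ by definition, and otherwise (15) applies. This gives $\partial_jq$ the required sign, up to $\alpha$, when $|\xi_j|\ge1-\alpha$.

The same lower bound gives $s_{l+1}\le s_l^2+O^*(\eta)$. If $s_{l+1}<0$, then (15) gives $2\mu|s_{l+1}|\le\lambda_l\le O^*(\eta)$. So, when $|\xi_j|\le1-\alpha$, all $|s_l|\le1$ and $|s_L|\le\alpha8^{-L}$. By (15),

$$|\partial_jq|\le2^{L+2}s_L^2+O^*(\eta)\le\alpha.$$

This proves the claim. After a rational rescaling of its $N=d(L+1)$ variables, $G$ takes the form $\sum y_j^4+\pi_0(y)$, with $\deg\pi_0\le3$.

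*2. Matching the quartic part.* Take Lemma 2 with $m=N^2$, increasing $L$ if necessary. Write the coordinates as $(y,z)$, with one $z_{ij}$ for each ordered pair $i\ne j$. For a large number $\Lambda$, let

$$\pi=A\pi_0(y)+\frac B2\sum_{i\ne j}(\Lambda^2z_{ij}^2-2\Lambda z_{ij}y_iy_j).$$

With $\omega=\Lambda z$ and $S$ as in A.3,

$$Q+\pi=A\,G(y)+\frac B2\sum_{i\ne j}(\omega_{ij}-y_iy_j)^2+S(y,\omega/\Lambda).$$

Suppose that $\|\nabla(Q+\pi)\|\le\Lambda^{-2}$. Apply $y\cdot\nabla_y+2\omega\cdot\nabla_\omega$, which is non-negative on $S$. This shows that $y$ and $\omega$ are $O^*(1)$, with a bound independent of $\Lambda$. In the variables $(y,\omega)$, the last term therefore has gradient $O^*(\Lambda^{-2})$. The $\omega$-components give $\omega_{ij}-y_iy_j=O^*(\Lambda^{-2})$. The $y$-components then give $\|\nabla G(y)\|\le\eta$, once $\Lambda$ is large.

*3. Realizing $\pi$.* Move one copy of each point of $\mathcal C$ in $\mathcal X_0$, and let $h$ collect the displacements. Let $\mathcal J(h)$ be the resulting change in the Taylor terms of degrees one to three of the risk at the origin. We show that $\mathcal J'(0)$ is onto.

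Otherwise, there is a nonzero constant-coefficient differential operator $\mathcal D$, with terms of orders one to three, such that $\nabla\mathcal D\Phi=0$ on $\mathcal C$, where $\Phi(x)=\phi(\|x\|)$. For a unit vector $e$ and $t_*<t<1$, each component of $t^3\nabla\mathcal D\Phi(te)$ is a polynomial of degree at most $4$ in $e$ and at most $D+2$ in $t$.

Under the parametrization that defines $\mathcal N$, a polynomial of degree at most $4$ in $e$ becomes, after clearing denominators, a polynomial of degree at most $8$ in $\nu$. If it vanishes on $\mathcal N$, it therefore vanishes on the sphere. Since $|T|=D+5$, it follows that $\mathcal D\Phi$ is constant on the annulus $t_*<\|x\|<1$.

Let $\mathcal D$ have order $j$ and principal symbol $\mathcal D_j$. As $t\uparrow1$,

$$\mathcal D\Phi(te)=C'\,\mathcal D_j(e)(1-t)^{r+1-j}+O((1-t)^{r+2-j}),\qquad C'\ne0.$$

If $j\le r$, this tends to zero without vanishing identically. If $j=r+1=3$, its limit is a nonzero odd function of $e$. Both contradict constancy.

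Thus the rational matrix $\mathcal J'(0)$ has a right inverse $\mathcal R$, computable in polynomial time. For small $\delta$, put $\pi_\delta(c)=\delta^4\pi(c/\delta)$. Its coefficients are $O^*(\delta)$. Starting from $h=0$, perform three steps

$$h\leftarrow h+\mathcal R(\pi_\delta-\mathcal J(h)),$$

with rounding errors $O(\delta^4)$. Each step multiplies the residual by $O^*(\delta)$. We obtain $h=O^*(\delta)$ and $\mathcal J(h)=\pi_\delta+O^*(\delta^4)$.

The displacement changes the fourth derivatives of the risk by $O^*(\delta)$ on a ball of constant radius, and its gradient by $O^*(\delta)$ everywhere. So, on the unit ball,

$$\nabla R=\nabla R_0+\nabla\pi_\delta+O^*(\delta^4+\delta\|c\|^3).$$

Let $\varepsilon=\delta^4$. An $\varepsilon$-solution has $\|c\|\le1-1/(2m)$, so (7) gives $\|c\|=O^*(\delta)$. Then (8) gives $\nabla(Q+\pi)(c/\delta)=O^*(\delta)$. For small $\delta$, Steps 2 and 1 produce an $\alpha$-KKT point.

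In both cases, the constructed dataset lies in the open unit ball. $\square$

## A.5 Proof of Theorem 3

*1. A prescribed polynomial risk.* Treat $u$ as an independent variable, and put $\ell_x(c,u)=u-2\langle x,c\rangle$. Then $\|x-c\|^2=\|x\|^2+\ell_x(c,\|c\|^2)$.

Start with the $N=343$ points of $\frac14\{-3,\dots,3\}^3$. No nonzero polynomial of degree at most $6$ vanishes on them. Equivalently, for each $j\le6$, the powers $\ell_x^j$ span the forms of degree $j$ in $(c,u)$. Moreover, the average of $\ell_x-\ell_x^2$ over these points is $u-u^2-\|c\|^2$. This is the part of degree at most two of

$$\Psi(c,u)=(u-\|c\|^2)-(u-\|c\|^2)^2.$$

Perturb the points slightly so that their norms become distinct and nonzero, keeping $e_3/4$ and $e_3/2$ fixed. Number them by increasing norm. Spanning persists, so $\Psi=\sum_ih_i(\ell_{x_i})$ for polynomials $h_i$ with $h_i'(0)$ close to $1/N$ and $h_i''(0)$ close to $-2/N$. Choose a closed interval $I$ about zero on which

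$$\frac1{2N}<h_i'<\frac2N,\qquad h_i''<-\frac1N.\tag{16}$$

Take $I$ so short that the bands $\|x_i\|^2+I$ are disjoint and positive. Choose $\varrho\le1/10$ so that $\ell_{x_i}(c,\|c\|^2)$ is interior to $I$ whenever $\|c\|\le2\varrho$, and so that $16\varrho^2$ lies below all the bands. Put

$$\Delta(c)=c_3-(c_1^2+c_2^2-\varrho^2)c_1.$$

Give $x_i$ multiplicity $n_i=10^{i-1}n_1$, and add one observation $c^0$ with $\|c^0\|\le2\varrho$. Let $w_0=8/(Nn_1)$. For small $\sigma>0$ and large $n_1$, we can modify the $h_i$ so that

$$\sum_ih_i(\ell_{x_i})+\tfrac12w_0\ell_{c^0}=\Psi+\sigma\Delta^2,$$

while (16) continues to hold with a margin independent of $c^0$.

To the functions $h_i$ of $e_3/4$ and $e_3/2$ we will add smooth functions $g_1$ and $g_2$, small enough to preserve (16). Then define $w=w_0$ on $[0,16\varrho^2]$, and

$$w(\|x_i\|^2+\ell)=2h_i'(\ell)/n_i\qquad(\ell\in I).$$

By (16), $w$ decreases on each band and from one band to the next. It therefore extends to a non-increasing, compactly supported $C^\infty$ weight function.

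Let $\Lambda=g_1'+g_2'$ and $\mu=g_1'/4+g_2'/2$, where each derivative is evaluated at the corresponding $\ell_x(c,\|c\|^2)$. For $\|c\|\le2\varrho$, we have

$$\nabla R=2\sigma\Delta\nabla\Delta+2\Lambda c-2\mu e_3,\qquad W=2+2\Lambda.$$

The second identity follows by differentiating in $u$. Both iterations thus take the form

$$\kappa(c-c^+)=\sigma\Delta\nabla\Delta(c)+\Lambda c^*-\mu e_3,\tag{17}$$

with $(\kappa,c^*)=(n/2,c)$ for (1), and $(\kappa,c^*)=(1,c^+)$ for (4).

*2. A prescribed orbit.* Call a smooth function of small $\xi>0$ *tempered* if it and each of its derivatives is $O(\xi^{-j})$ for some $j$. Call it *flat* if all of them are $O(\xi^j)$ for every $j$. Put $\xi^+=\xi-e^{-1/\xi}$. If $F$ is tempered, then $F(\xi^+)-F(\xi)$ is flat.

We seek a curve for which (17) holds with $c=c(\xi)$ and $c^+=c(\xi^+)$. Prescribe its first two coordinates:

$$(c_1,c_2)(\xi)=\sqrt{\varrho^2+\xi}\,(\cos\theta,\sin\theta),\qquad\theta=\frac\pi2+\sin(\log\xi).$$

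The first two components of $\nabla\Delta$ are $-2c_1(c_1,c_2)-(\xi,0)$, and do not involve $c_3$. So the first two components of (17) form a linear system for the values $\Delta$ and $\Lambda$. Its right-hand side is flat. Its determinant is $\pm\sigma\xi c_2$ plus a flat term, and $c_2\ge\varrho\cos1$. Hence the solutions $\Delta(\xi)$ and $\Lambda(\xi)$ are flat.

Define $c_3(\xi)=\xi c_1(\xi)+\Delta(\xi)$, so that $\Delta(c(\xi))=\Delta(\xi)$. The third component of (17) then determines a flat function $\mu(\xi)$. In turn, $\Lambda$ and $\mu$ determine the flat values that $g_1'$ and $g_2'$ must take along the curve.

For $z\in\{\frac14,\frac12\}$, the argument of the corresponding derivative is

$$\varrho^2+\xi+c_3^2-2zc_3.$$

This is a tempered function of $\xi$ with limit $\varrho^2$. For small $\xi$ its derivative lies in $[\frac12,2]$, because $|c_3'|\le3\varrho$. The required values therefore define smooth functions $g_1'$ and $g_2'$ just to the right of $\varrho^2$, flat at that point. Extend them by zero to the left, and cut them off smoothly between $\varrho^2+2\xi_0$ and $\varrho^2+4\xi_0$. By flatness, their $C^1$ norms tend to zero with $\xi_0$. Fix $\xi_0$ small enough to preserve (16), and set $c^0=c(\xi_0)$.

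The iterates are exactly $c(\xi_t)$, where $\xi_{t+1}=\xi_t^+$. We have $\log\xi_t\to-\infty$ and $\log\xi_{t+1}-\log\xi_t\to0$. Their set of accumulation points is therefore the arc

$$\{\varrho(\cos\theta,\sin\theta,0):|\theta-\pi/2|\le1\}.\qquad\square$$
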